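# A SHORT PROOF OF THE BAHADUR REPRESENTATIONS FOR KERNEL AND NEAREST NEIGHBOR CONDITIONAL QUANTILES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider $n$ independent copies of a pair $(X,Z)$ of real random variables, and the conditional $p$-quantile of $Z$ at a fixed value of $X$. Under local smoothness and positivity conditions on the densities, Bhattacharya and Gangopadhyay obtained almost sure Bahadur representations for its $k$-nearest neighbor estimator and for its uniform kernel estimator with bandwidth $h$. Their remainder is $O(n^{-3/5}\log n)$, uniformly for $k$ between fixed positive multiples of $n^{4/5}$ and $h$ between fixed positive multiples of $n^{-1/5}$. We derive both representations from the mean and variance of one sum of conditionally independent variables. The proof is self-contained, uses only some of the original conditions, and gives the remainder $O(n^{-3/5}(\log n)^{3/4})$ on the same ranges.

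## 1. Introduction

Suppose that $(X_i,Z_i)$, $i\ge1$, are independent copies of a random vector $(X,Z)$ in the plane. Fix $0<p<1$ and a point $x_0$, and let $\xi$ be the $p$-quantile of $Z$ given $X=x_0$. One estimates $\xi$ by the sample quantile of those $Z_i$ for which $X_i$ is close to $x_0$. Taking the $k$ closest points gives the nearest neighbor (NN) estimator, and taking a window of width $h$ gives the uniform kernel estimator.

Bhattacharya and Gangopadhyay (1990), referred to below as BG, expressed the error of each estimator as a bias term, plus an average of iid variables, plus a remainder. They bounded the remainder almost surely and uniformly over smoothing parameters of the optimal order. Their proof has eleven lemmas (we refer throughout to the manuscript version of their paper). It expands an intermediate random quantile, proves a preliminary rate for the estimator, bounds the oscillation of the empirical cdf about that quantile, and then changes the summands of the linear term twice. The kernel case takes a further argument, to remove the random number of summands.

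Later work has mainly treated more general estimators. For local polynomial fits, Chaudhuri (1991), Hong (2003) and Kong, Linton and Xia (2010) give almost sure representations along a given sequence of bandwidths. Guerre and Sabbah (2012) give one that is uniform in the bandwidth and holds in probability, using a maximal inequality under bracketing entropy. The factor $(\log n)^{3/4}$ is familiar from this literature, and Hong's pointwise result has an iterated logarithm in its place. For nearest neighbors, Portier (2021) proves a functional central limit theorem. Bugni, Canay and Kim (2026) compare the selected responses with an iid sample in total variation, for $k$ of smaller order than is needed here.

In this paper we give a short proof of both theorems of BG, under Conditions 1 and 2 below. Count the responses not exceeding $\xi+t$ among the first $k$ neighbors, and add the sum that defines the linear term for the first $m$ neighbors, *without requiring $m=k$*. Most of the summands cancel, so the total stays very close to its mean. This shows that the count crosses the level $[kp]$ next to the point that the representation predicts. The choice $k=m$ gives the NN theorem, and taking $k$ to be the number of points in the window gives the kernel theorem. The intermediate quantile, the preliminary rate, the oscillation bound over an interval, the changes of summands and the separate argument for a random number of terms are all avoided.

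The tools are classical. Applying Bernstein's inequality to differences of indicators at finitely many points is the method of Bahadur (1966). Ghosh (1971) turned inequalities for a quantile into inequalities for a count in his short proof of the representation in probability. Trapping an estimator near its own linear approximation is also the idea of the convexity argument of Hjort and Pollard (1993). The coupling with iid variables $Z^*_{ni}$ is due to BG. Our contribution is to combine these in the two-index sum (9).

## 2. The Main Results

Write $f$ for the pdf of $X$, and $g(\cdot|x)$ and $G(\cdot|x)$ for the conditional pdf and cdf of $Z$ given $X=x$. Subscripts $x$ and $z$ denote partial derivatives. We assume the following throughout.

1. (a) $f_0=f(x_0)>0$.

   (b) $f''(x_0)$ exists.

2. (a) $G(\xi|x_0)=p$ and $g_0=g(\xi|x_0)>0$.

   (b) $g_x(\xi|x_0)$ exists. Moreover, for some $\epsilon>0$ and $A<\infty$, the derivatives $g_z(z|x)$ and $G_{xx}(\xi|x)$ exist for $|x-x_0|\le\epsilon$, $|z-\xi|\le\epsilon$, and there satisfy
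$$|g_z(z|x)|\le A,\qquad |G_{xx}(\xi|x)-G_{xx}(\xi|x_0)|\le A|x-x_0|.$$

These are all among the conditions of BG. Their Lipschitz condition on $f''$ and their conditions on $g_{xx}$ will not be needed.

Put $Y=|X-x_0|$ and $Y_i=|X_i-x_0|$. The conditional cdf of $Z$ given $Y=y$ is

$$G^*(z|y)=w_+G(z|x_0+y)+w_-G(z|x_0-y),\qquad w_\pm=\frac{f(x_0\pm y)}{f(x_0+y)+f(x_0-y)}.\tag{1}$$

Arrange $Y_1,\dots,Y_n$ as $Y_{n1}<\dots<Y_{nn}$, ties having probability zero, and let $Z_{ni}$ be the response attached to $Y_{ni}$. With $1(\cdot)$ for an indicator and $[\cdot]$ for the integer part, set

$$\hat G_{nk}(z)=k^{-1}\sum_{i=1}^k1(Z_{ni}\le z),\qquad K_n(h)=\sum_{i=1}^n1(Y_i\le h/2).$$

The NN and kernel estimators are

$$\hat\xi_{nk}=\inf\{z:k\hat G_{nk}(z)\ge[kp]\},\qquad \tilde\xi_{nh}=\hat\xi_{n,K_n(h)},\tag{2}$$

with the convention $\hat\xi_{nk}=0$ if $[kp]=0$. For fixed $0<a<b$ and $0<c<d$, the smoothing parameters range over

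$$I_n(a,b)=\{k:[n^{4/5}a]\le k\le[n^{4/5}b]\},\qquad J_n(c,d)=[n^{-1/5}c,\ n^{-1/5}d].$$

Finally, let $G^{-1}(u)=\inf\{z:G(z|x_0)\ge u\}$, and define

$$U_{ni}=G^*(Z_{ni}|Y_{ni}),\qquad Z^*_{ni}=G^{-1}(U_{ni}),$$

$$\beta=-\frac{f_0\,G_{xx}(\xi|x_0)+2f'(x_0)\,G_x(\xi|x_0)}{24f_0^3\,g_0}.$$

**Theorem N1.** *Under Conditions 1 and 2,*

$$\hat\xi_{nk}-\xi=\beta(k/n)^2+\frac1{kg_0}\sum_{i=1}^k\{1(Z^*_{ni}>\xi)-(1-p)\}+R_{nk},$$

*where*

$$\max_{k\in I_n(a,b)}|R_{nk}|=O(n^{-3/5}(\log n)^{3/4}),\quad\text{a.s.}$$

**Theorem K1.** *Under Conditions 1 and 2,*

$$\tilde\xi_{nh}-\xi=\beta f_0^2h^2+\frac1{[nhf_0]\,g_0}\sum_{i=1}^{[nhf_0]}\{1(Z^*_{ni}>\xi)-(1-p)\}+R^*_{nh},$$

*where*

$$\sup_{h\in J_n(c,d)}|R^*_{nh}|=O(n^{-3/5}(\log n)^{3/4}),\quad\text{a.s.}$$

**Remarks.**

1. These statements contain Theorems N1 and K1 of BG, which have $\log n$ in place of $(\log n)^{3/4}$.

2. Given the whole sequence $Y_1,Y_2,\dots$, the $Z_j$ are independent with the continuous cdf's $G^*(\cdot|Y_j)$, and sorting the first $n$ pairs is a fixed permutation. Thus $Z_{n1},\dots,Z_{nn}$ are conditionally independent with cdf's $G^*(\cdot|Y_{ni})$, as observed by Bhattacharya (1974). It follows that $U_{n1},\dots,U_{nn}$ are iid uniform on $(0,1)$, conditionally and hence unconditionally. Since $G^{-1}(u)\le\xi$ exactly when $u\le p$, the sums in the two theorems have the form
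$$S_{nm}=\sum_{i=1}^m\{1(Z^*_{ni}>\xi)-(1-p)\}=\sum_{i=1}^m\{p-1(U_{ni}\le p)\}.\tag{3}$$
For each $n$, the terms are iid with mean $0$ and variance $p(1-p)$.

## 3. Weak Convergence with Varying $k$ and Varying Bandwidth

The functional limit theorems of BG follow as in their paper. We record them here, although the later sections do not use them. Let $W$ be a standard Brownian motion and let $\sigma^2=p(1-p)/g_0^2$. The symbol $\Rightarrow$ denotes weak convergence in the Skorokhod topology.

**Theorem N2.** *Under Conditions 1 and 2, as processes on $a\le t\le b$,*

$$n^{2/5}(\hat\xi_{n,[n^{4/5}t]}-\xi)-\beta t^2\ \Rightarrow\ \sigma t^{-1}W(t).$$

**Theorem K2.** *Under Conditions 1 and 2, as processes on $c\le t\le d$,*

$$n^{2/5}(\tilde\xi_{n,n^{-1/5}t}-\xi)-\beta f_0^2t^2\ \Rightarrow\ \sigma f_0^{-1/2}t^{-1}W(t).$$

*Proof of both theorems.* By Remark 2 and Donsker's theorem for iid variables of finite variance, $n^{-2/5}S_{n,[n^{4/5}t]}/g_0\Rightarrow\sigma W(t)$ on bounded intervals. The remainders in Theorems N1 and K1 are uniformly $o(n^{-2/5})$, a.s. The two limits are therefore $\sigma t^{-1}W(t)$ and $\sigma(f_0t)^{-1}W(f_0t)$. Brownian scaling puts the second in the stated form. □

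The manuscript of BG prints the scale in Theorem K2 as $\sigma/f_0$. The last step shows that it should read $\sigma/\sqrt{f_0}$.

## 4. Proof of Theorem N1: Preliminary Lemmas

Write

$$N=n^{4/5},\qquad \rho_n=(N^{-1}\log n)^{1/2},\qquad \delta_n=(N^{-1}\log n)^{3/4}.$$

Then $\delta_n$ is the remainder we want, and

$$(N\log n)^{1/2}=N\rho_n,\qquad (N\rho_n\log n)^{1/2}=N\delta_n.$$

All $O$-terms have non-random constants and are uniform over the stated ranges. A bound holds a.s. if, with probability one, it holds throughout those ranges for all $n$ beyond some random index.

Our only probabilistic tool is a form of Bernstein's inequality.

**Lemma 1.** *Let $r$ and $C$ be positive constants, and let $v_n\ge\log n$ be non-random. Suppose that for each large $n$ we are given at most $n^r$ finite sums $\sum_iV_i$. Within each sum, let the terms be independent, with $|V_i|\le1$ and $\sum_iEV_i^2\le Cv_n$. Then, a.s., all these sums satisfy*

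$$\Big|\sum_i(V_i-EV_i)\Big|\le(C+r+2)(v_n\log n)^{1/2}.$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $Ee^{\theta V_i}\le\exp(\theta EV_i+\theta^2EV_i^2)$ for $|\theta|\le1$. Taking $\theta=\pm(\log n/v_n)^{1/2}$ gives $E\exp\{\theta\sum_i(V_i-EV_i)\}\le n^C$. By Markov's inequality, any one sum violates the bound with probability at most $2n^{-r-2}$. Add these probabilities and apply the Borel–Cantelli lemma. □

**Lemma 2.** *For each fixed $B>0$, a.s.,*

$$S_{nm}=O(N\rho_n),\qquad 1\le m\le BN,\tag{4}$$

$$K_n(h)=nhf_0+O(N\rho_n),\qquad 0\le h\le Bn^{-1/5},\tag{5}$$

$$2f_0Y_{ni}=i/n+O(n^{-1/5}\rho_n),\qquad 1\le i\le BN.\tag{6}$$

*Proof.* Lemma 1 with $v_n=N$ gives (4).

By Condition 1, $f(x_0+u)=f_0+uf'(x_0)+O(u^2)$. Hence $EK_n(h)=nhf_0+O(nh^3)$, and $nh^3=O(N\rho_n)$ for $h=O(n^{-1/5})$. Lemma 1 with $v_n=N$ now gives the estimate in (5) at the multiples of $1/n$ in $[0,(B+1)n^{-1/5}]$. It extends to the points between them, because $K_n$ is monotone and $nhf_0$ changes only by $f_0$ from one multiple to the next.

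For (6), use (5) with $B'=(B+1)/f_0$ in place of $B$. Eventually $K_n(B'n^{-1/5})\ge BN$, so that $2Y_{ni}\le B'n^{-1/5}$ for all $i\le BN$. We may therefore substitute $h=2Y_{ni}$, for which $K_n(h)=i$. □

**Lemma 3.** *As $y\downarrow0$ and $t\to0$,*

$$G^*(\xi+t|y)-p=g_0\{t-3\beta(2f_0y)^2\}+O(y^3+y|t|+t^2).$$

*Proof.* Let $G_x$ and $G_{xx}$ be evaluated at $(\xi|x_0)$. By Condition 2 and Taylor's formula,

$$\begin{aligned}G(\xi+t|x_0\pm y)&=G(\xi|x_0\pm y)+t\,g(\xi|x_0\pm y)+O(t^2)\\&=p+g_0t\pm yG_x+\tfrac12y^2G_{xx}+O(y^3+y|t|+t^2).\end{aligned}$$

Average these with the weights in (1), which satisfy $w_++w_-=1$ and $w_+-w_-=yf'(x_0)/f_0+O(y^2)$. The resulting coefficient of $y^2$ is $\frac12G_{xx}+f'(x_0)G_x/f_0=-12f_0^2g_0\beta$. □

## 5. Proof of Theorem N1: Conclusion

Denote the proposed approximation to the error, based on $m$ neighbors, by

$$L_{nm}=\beta(m/n)^2+\frac{S_{nm}}{mg_0}.$$

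Theorem N1 is the case $k=m$ of the following statement.

**Proposition.** *Assume Conditions 1 and 2, and fix $0<a<b$ and $C>0$. Then, a.s.,*

$$\hat\xi_{nk}-\xi=L_{nm}+O(\delta_n)\tag{7}$$

*uniformly over the integers $k$ and $m$ with*

$$m\in I_n(a,b),\qquad |k-m|\le CN\rho_n.\tag{8}$$

*Proof.* For large $n$, all such $k$ and $m$ lie between $aN/2$ and $2bN$. By (4), there is a constant $C_1$ such that $|L_{nm}|\le C_1\rho_n$, a.s. Let $T_n$ be the set of multiples $t$ of $1/n$ with $|t|\le(C_1+1)\rho_n$. For large $n$, there are at most $n^3$ triples $(k,m,t)$ with $(k,m)$ as in (8) and $t\in T_n$. For each of them, (3) gives

$$k\hat G_{nk}(\xi+t)-kp+S_{nm}=\sum_{i=1}^{\max(k,m)}V_i,\tag{9}$$

where

$$V_i=1(i\le k)\{1(Z_{ni}\le\xi+t)-p\}-1(i\le m)\{1(U_{ni}\le p)-p\}.$$

Condition on a sequence $Y_1,Y_2,\dots$ for which (6) holds with $B=2b$ for all large $n$. Almost every sequence has this property. Let $E$ now denote conditional expectation. By Remark 2 the $V_i$ are independent, and clearly $|V_i|\le1$.

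*The mean.* Put $\Delta_i=G^*(\xi+t|Y_{ni})-p$. For $i\le2bN$ we have $Y_{ni}=O(n^{-1/5})$, so the error in Lemma 3 is $O(n^{-1/5}\rho_n)$. By (6), replacing $2f_0Y_{ni}$ by $i/n$ costs no more than this. Since $n^{-1/5}\rho_n\le\delta_n$,

$$\Delta_i=g_0\{t-3\beta(i/n)^2\}+O(\delta_n).$$

In particular, $\Delta_i=O(\rho_n)$. Using (8), $\rho_n^2\le\delta_n$ and $\sum_{i\le m}3(i/n)^2=m(m/n)^2+O(1)$, we obtain

$$\sum_iEV_i=\sum_{i\le k}\Delta_i=\sum_{i\le m}\Delta_i+O(N\rho_n^2)=mg_0\{t-\beta(m/n)^2\}+O(N\delta_n).\tag{10}$$

*The fluctuation.* The events $\{Z_{ni}\le\xi+t\}$ and $\{U_{ni}\le p\}$ both say that $Z_{ni}$ lies in a left half-line, so one contains the other. Their probabilities are $p+\Delta_i$ and $p$. Hence $EV_i^2=|\Delta_i|$ for $i\le\min(k,m)$, and

$$\sum_iEV_i^2\le\sum_{i\le\min(k,m)}|\Delta_i|+|k-m|=O(N\rho_n).$$

By Lemma 1 with $v_n=N\rho_n$, all the sums (9) are a.s. within $O(N\delta_n)$ of their means (10). Subtract $S_{nm}$, divide by $mg_0\ge aNg_0/2$, and note that $|kp-[kp]|<1$. We find a constant $M$ such that, a.s., all the triples satisfy

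$$\left|\frac{k\hat G_{nk}(\xi+t)-[kp]}{mg_0}-(t-L_{nm})\right|\le M\delta_n.\tag{11}$$

The constant $M$ does not depend on the sequence on which we conditioned. By Fubini's theorem, (11) also holds a.s. without conditioning.

*The crossing.* Choose multiples $t_-$ and $t_+$ of $1/n$ with

$$M\delta_n<\pm(t_\pm-L_{nm})\le M\delta_n+1/n.$$

Both belong to $T_n$ for large $n$, because $M\delta_n+1/n=o(\rho_n)$. They are random, but (11) holds at all points of $T_n$ simultaneously. Therefore

$$k\hat G_{nk}(\xi+t_-)<[kp]<k\hat G_{nk}(\xi+t_+).$$

By (2) and the monotonicity of $\hat G_{nk}$, we have $t_-\le\hat\xi_{nk}-\xi\le t_+$. Thus $|\hat\xi_{nk}-\xi-L_{nm}|\le M\delta_n+1/n$, which proves (7). □

## 6. Proof of Theorem K1

For $h\in J_n(c,d)$, take $k=K_n(h)$ and $m=[nhf_0]$. Then $m\in I_n(cf_0,df_0)$. By (5), there is a constant $C$ such that, a.s., $|k-m|\le CN\rho_n$ for all these $h$. The Proposition covers all such pairs simultaneously, so

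$$\sup_{h\in J_n(c,d)}\big|\tilde\xi_{nh}-\xi-L_{n,[nhf_0]}\big|=O(\delta_n),\quad\text{a.s.}$$

Since $([nhf_0]/n)^2=f_0^2h^2+O(1/n)$, this is Theorem K1. □
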